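# On the power of divisible statistics: a sharp finite-sample domination by weighted linear statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** Algeri and Khmaladze showed that, for many sparsely filled bins, a test based on a regular divisible statistic is asymptotically dominated by a weighted linear test under converging contiguous alternatives. This article proves a finite-sample form of that result for arbitrary summands, arbitrary expected frequencies and any number of bins. On a ball of radius $\varepsilon$ in a fourth-power norm, every divisible test is dominated by a weighted linear test of the same level, up to $O(\varepsilon^{2/3})$. The exponent $2/3$ is optimal, even for a constant background. With $K$ bins and expected sample size $T\asymp K$, domination therefore holds for departures of size $o(K^{1/4}T^{-1/2})$, well beyond the contiguous scale $T^{-1/2}$. Up to the same distance, every divisible test is blind in some direction of any given two-dimensional family of alternatives. An asymptotic version allows estimated parameters and does not require maximum likelihood in the original test.

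*Keywords*: divisible statistics; goodness-of-fit; grouped data; concentration functions; weighted linear statistics.

## 1. Introduction

Pearson's $\chi^2$, the likelihood ratio and the number of empty cells have a common form. If $\nu_1,\dots,\nu_K$ are the frequencies observed in $K$ bins, each of them can be written as

$$S=\sum_{k=1}^K g_k(\nu_k).$$

Such sums are called *divisible statistics* (Medvedev, 1970). We ask what a test based on one of them can detect.

***Regular summands and contiguous alternatives.*** For simple hypotheses, Ivchenko and Medvedev (1981) identified linear statistics as the optimal divisible statistics against alternatives at distance $T^{-1/2}$, where $T$ is the sample size. Khmaladze (1984) showed that a single divisible statistic misses some of these alternatives.

The closest result to ours is Proposition 7 of Algeri and Khmaladze (2024). It assumes that $T/K\to c\in(0,\infty)$, that the summands come from a fixed square-integrable function $g_\theta$ with a Gaussian limit, and that $\theta$ is estimated by maximum likelihood. It states that replacing $g_\theta$ by its projection on the linear functions of the frequency does not reduce the limiting power against any converging contiguous alternative. Their Section 6.2 shows that no such statistic is adequate for goodness-of-fit.

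***Other limits on power.*** The scale $K^{1/4}T^{-1/2}$ is familiar from symmetric statistics (Ivchenko and Medvedev, 1979; Mirakhmedov, 2022). It also arises in minimax testing, where the hardest alternatives oscillate from bin to bin (Paninski, 2008; Balakrishnan and Wasserman, 2019; Kipnis, 2023). Lockhart (2016) proves that permutation-invariant tests of homogeneity have no power against contiguous alternatives. Janssen (2000) shows that any test has an almost flat local power function outside a finite-dimensional space. These results do not supply a dominating test for a general divisible statistic.

***Divisible statistics without regularity conditions.*** We allow any real functions $g_k$. They need not have moments, and $S$ need not be close to normal. The projection used by Algeri and Khmaladze may then fail to exist, or be determined by events too rare to affect the test. Domination nevertheless holds, with a loss of power

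$$O(\varepsilon^{2/3})\quad\text{on}\quad\Big\{\tilde m:\ \sum_k\Big(1+\frac1{m_k}\Big)\frac{(\tilde m_k-m_k)^4}{m_k^2}\le\varepsilon^4\Big\},$$

where $m_k$ and $\tilde m_k$ are the null and alternative means. The constant depends only on the level (Proposition 2), and the order is exact (Proposition 3). Proposition 4 draws the consequence for goodness-of-fit, and Section 5 treats estimated parameters.

Several devices in the proofs are borrowed. Splitting summands into bounded parts and rare jumps goes back to Kolmogorov (1956) and Le Cam (1965). The removal of large weights adapts the critical index of Servedio (2007). The comparison of Gaussian tests is the classical exponential-family argument (Lehmann and Romano, 2005, Ch. 4), and discretized estimators are due to Le Cam (1960).

## 2. Modeling framework

The frequencies are independent Poisson variables. Their means are $m_k>0$ under the null hypothesis ($P$, $E$) and $\tilde m_k\ge0$ under the alternative ($\tilde P$, $\tilde E$). Put

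$$u_k=\frac{\nu_k-m_k}{\sqrt{m_k}},\qquad \delta_k=\frac{\tilde m_k-m_k}{\sqrt{m_k}},\qquad \kappa_k=1+\frac1{m_k},$$

$$\mathcal B(m,\varepsilon)=\Big\{\tilde m:\sum_k\kappa_k\delta_k^4\le\varepsilon^4\Big\}.$$

**Definition 1.** A test is *divisible* if it rejects with probability $\phi=\varphi(S)$, where $S=\sum_k g_k(\nu_k)$ and $\varphi:\mathbb R\to[0,1]$ has total variation at most 2. It is *weighted linear* if, in addition, every $g_k$ is affine.

This covers all one-sided and two-sided tests, randomized or not, and constant tests. Some restriction on $\varphi$ is necessary, because $S$ can be a one-to-one function of the data.

Let $L_k$ be the likelihood ratio of bin $k$, and write $L_k=1+\delta_ku_k+\rho_k$. Since $EL_k=1$, $EL_ku_k=\delta_k$ and $EL_k^2=e^{\delta_k^2}$, for $|\delta_k|\le1$ we have

$$E(L_k-1)^2\le2\delta_k^2,\qquad E\rho_k^2\le\delta_k^4,\qquad Eu_k^4\le3\kappa_k. \tag{1}$$

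Write $d$ for the Kolmogorov distance between laws, $Q(X,l)=\sup_xP(x\le X\le x+l)$ for the concentration function, and $f_X$ for the characteristic function. Then

$$|E\varphi(X)-E\varphi(Y)|\le2d(X,Y),\qquad d(X,X+y)\le(1+|y|/l)\,Q(X,l). \tag{2}$$

We use the Berry–Esseen theorem and Esseen's inequalities (Petrov, 1975, Chs III and V): for $t_0>0$,

$$Q(Y,1)\le C\!\int_{-1}^1|f_Y|\,dt,\qquad d(X,Y)\le C\!\int_{-t_0}^{t_0}\frac{|f_X-f_Y|}{|t|}\,dt+CQ(Y,1/t_0). \tag{3}$$

We also use the inequality of Rogozin (1961) for independent summands,

$$Q\Big(\sum_kX_k,l\Big)\le C\Big[\sum_k\{1-Q(X_k,l)\}\Big]^{-1/2}.$$

The letter $C$ denotes constants that may change from line to line. They are absolute unless a dependence is indicated.

***Binned Poisson processes.*** In the main application, $m_k=T\Lambda(\Delta_k)$ for a probability measure $\Lambda$ and a partition into bins $\Delta_k$, with $K\Lambda(\Delta_k)$ bounded away from $0$ and $\infty$. Constants in this setting may depend on those bounds. The *alternative $(\eta,h)$* has intensity $T(1+\eta h)\,d\Lambda$. Converging contiguous alternatives are the sequences $(T^{-1/2},h_T)$ with $h_T\to h$ in $L_2(\Lambda)$.

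For bounded $h$ we have $\sum_k\kappa_k\delta_k^4\le C\eta^4\|h\|_\infty^4(T^2/K+T)$. Hence

$$\tilde m\in\mathcal B\big(m,\,C|\eta|\,\|h\|_\infty/\eta_*\big),\qquad \eta_*=\min(K,T)^{1/4}\,T^{-1/2}. \tag{4}$$

The total variation distance between Poisson vectors with means $\tilde m$ and $\tilde m'$ is at most $\{\sum_k(\sqrt{\tilde m_k}-\sqrt{\tilde m_k'})^2\}^{1/2}$. So, for bounded $h'$ and large $T$,

$$\text{the powers of any test at }(T^{-1/2},h_T)\text{ and }(T^{-1/2},h')\text{ differ by at most }2\|h_T-h'\|_{L_2(\Lambda)}. \tag{5}$$

## 3. Divisible statistics respond to one linear functional of the alternative

The next result shows that $S$ behaves like a single Gaussian observation to which independent noise has been added. The noise may be far from Gaussian, but its law does not depend on the alternative.

**Proposition 1.** *Let $K$, $m$, $g_1,\dots,g_K$ and $0<\varepsilon\le1$ be arbitrary. There exist a number $\sigma\ge0$, a random variable $\xi$, and a vector $\omega$ which is either zero or a unit vector with $\max_k\kappa_k\omega_k^2\le\varepsilon^{4/3}$, with the following property. Let $Z$ be standard normal and independent of $\xi$. Under every $\tilde m\in\mathcal B(m,\varepsilon)$,*

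$$d\big(S,\ \xi+\sigma(Z+\omega^{\sf T}\delta)\big)\le C\varepsilon^{2/3}, \tag{6}$$

*and, if $\omega\neq0$,*

$$d\big(\omega^{\sf T}u,\ Z+\omega^{\sf T}\delta\big)\le C\varepsilon^{2/3}. \tag{7}$$

*Proof.* We may assume that $\varepsilon$ is below a small absolute constant. Put $n=\varepsilon^{-4/3}$, so that $\varepsilon n^{3/4}=1$ and $\varepsilon^{2/3}=n^{-1/2}$.

*Step 1: choice of scale.* After a translation, each $X_k=g_k(\nu_k)$ has null median zero.

- If $\sum_kP(X_k\ne0)\le n$, put $\tau=0$ and $d_k=P(X_k\neq0)$.
- Otherwise, by continuity, we can rescale $S$ so that the numbers $d_k=E\min(X_k^2,1)$ sum to $n$. In this case put $\tau=1$.

Call bin $k$ *light* if $d_k\le1/8$, and *heavy* otherwise. Let $B_k=\{|X_k|>\tau\}$ for light bins, and let $B_k$ be the sure event for heavy bins. The probabilities $\pi_k=P(B_k)$ sum to at most $8n$, and $\pi_k\le1/8$ for light bins.

*Step 2: the jumps hardly react to the alternative.* For light bins put $\tilde\pi_k=\tilde P(B_k)$ and $\gamma_k=(1-\pi_k)/(1-\tilde\pi_k)$. By (1), $|\gamma_k-1|\le C|\delta_k|$. Let $P'$ be the product measure whose $k$th factor has density $L_k'$ with respect to the null, where $L_k'=1$ on $B_k$ and $L_k'=\gamma_kL_k$ off $B_k$.

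On $B_k$ we have $(\sqrt{L_k}-\sqrt{L_k'})^2\le(L_k-1)^2$. For a light bin, the contribution of $B_k^c$ to $E(\sqrt{L_k}-\sqrt{L_k'})^2$ is

$$\big(\sqrt{1-\tilde\pi_k}-\sqrt{1-\pi_k}\big)^2\le\frac{(\tilde\pi_k-\pi_k)^2}{1-\pi_k}\le E[(L_k-1)^2;B_k].$$

By (1) and the Cauchy–Schwarz inequality,

$$\sum_kE\big(\sqrt{L_k}-\sqrt{L_k'}\big)^2\le4\sum_k\delta_k^2E[u_k^2;B_k]+4\varepsilon^4\le C\varepsilon^2n^{1/2}=C/n.$$

Thus $\tilde P$ and $P'$ are within $Cn^{-1/2}$ in total variation.

If $\tau=0$, then $S$ has the same law under $P'$ as under $P$. The proposition follows with $\omega=0$, $\sigma=0$ and $\xi$ having that law. Assume from now on that $\tau=1$.

*Step 3: anti-concentration.* Put $e_k=E(X_k\mid B_k^c)$ for light bins and $e_k=0$ for heavy bins. Define

$$J_k=(X_k-e_k)\mathbf 1_{B_k},\qquad Y_k=(X_k-e_k)\mathbf 1_{B_k^c},\qquad s_k=EY_k^2,\qquad w_k=Eu_kY_k.$$

Then $EY_k=0$, $|Y_k|\le2$, $w_k^2\le s_k\le d_k$, and $V=\sum_ks_k\le n$.

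Let $A$ have the null law of $\sum_k(e_k+J_k)$, independently of $Z$, and put $G=A+\sqrt V Z$. Let $f_k$ be the null characteristic function of $J_k$, and set

$$H_k(t)=1-|f_k(t)|^2+s_kt^2,\qquad H=\sum_kH_k.$$

Then $|f_G|\le e^{-H/2}$. We claim that

$$\int_{-1}^1e^{-H(t)/8}\,dt\le Cn^{-1/2},\qquad\text{and hence}\qquad Q(G,1)\le Cn^{-1/2}. \tag{8}$$

For a light bin, comparing $J_k$ with an independent copy gives $1-|f_k|^2\ge2(1-\pi_k)E(1-\cos tJ_k)$. Therefore

$$E(1-\cos tJ_k)\le1-|f_k|^2,\qquad |1-f_k|\le\sqrt{2H_k},\qquad |f_k|\ge3/4. \tag{9}$$

Let $\chi_k$ be the null characteristic function of $X_k$. At most one of $J_k$ and $Y_k$ is non-zero, so for a light bin

$$1-|\chi_k|^2\le2E(1-\cos tJ_k)+2E(1-\cos tY_k)\le2H_k.$$

For a heavy bin, $1-|\chi_k|^2=H_k$. It follows that $2H(t)\ge\int(1-\cos tx)\,M(dx)$, where $M$ is the sum of the null laws of the symmetrized variables $X_k-X_k'$.

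The medians are zero, so $D=\int\min(x^2,1)\,M(dx)\ge n/2$. Jensen's inequality for the probability measure $\min(x^2,1)M(dx)/D$ bounds the integral in (8) by

$$\sup_{x\ne0}\int_{-1}^1\exp\Big\{-\frac{D(1-\cos tx)}{16\min(x^2,1)}\Big\}dt\le CD^{-1/2}.$$

For the last inequality, use $1-\cos tx\ge t^2x^2/3$ when $|x|\le1$, and periodicity when $|x|>1$. This proves (8).

*Step 4: the bounded parts produce a shift.* Under $P'$, the characteristic function of $X_k-e_k$ is $f_k$ for a heavy bin. For a light bin it is $f_k+\gamma_kq_k$, where $q_k(t)=E[L_k(e^{itY_k}-1)]$. By (1), for $|t|\le1$,

$$|q_k|\le\tfrac12t^2s_k+\sqrt2\,|t\delta_k|\sqrt{s_k}.$$

In particular, $|q_k|\le C|t|\sqrt{s_k}(\sqrt{H_k}+|\delta_k|)$ and $|q_k|\le2|t|\sqrt{s_k}\le2\sqrt{H_k}$. For $|t|$ below a small absolute constant, (9) gives

$$\big|\log(1+\gamma_kq_k/f_k)-q_k\big|\le C|q_k|\big(|q_k|+|\gamma_k-1|+|1-f_k|\big)\le C|t|\sqrt{s_k}\,(H_k+\delta_k^2).$$

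Inserting $L_k=1+\delta_ku_k+\rho_k$ into $q_k$ and expanding the exponential gives

$$\big|q_k-it\,w_k\delta_k+\tfrac12t^2s_k\big|\le|t|^3s_k+t^2|\delta_k|\,E|u_k|Y_k^2+|t|\,\delta_k^2\sqrt{s_k}.$$

To sum these errors, note that $t^2V\le H$ and that, by Hölder's inequality,

$$\sum_k\delta_k^2\sqrt{s_k}\le\varepsilon^2\sqrt n\le1,\qquad\sum_k|\delta_k|\,E|u_k|Y_k^2\le(3\varepsilon^4)^{1/4}\Big(\sum_kE|Y_k|^{8/3}\Big)^{3/4}\le C.$$

The characteristic function $f'$ of $S$ under $P'$ is therefore

$$f'(t)=f_G(t)\,e^{itw^{\sf T}\delta+R(t)},\qquad|R(t)|\le C_1|t|\{1+H(t)\}.$$

Fix a small absolute $t_0\le1/(4C_1)$. For $|t|\le t_0$,

$$|f'-f_Ge^{itw^{\sf T}\delta}|\le e^{-H/2}|R|e^{|R|}\le C|t|e^{-H/8}.$$

By (3), (8) and Step 2, under $\tilde P$,

$$d(S,\ G+w^{\sf T}\delta)\le Cn^{-1/2}. \tag{10}$$

*Step 5: removing large weights.* Since $|w_k|\le2E|u_k|\le2\min(1,2\sqrt{m_k})$, we have $\sqrt{\kappa_k}|w_k|\le8$. For $j=0,1,\dots$, put $l_j=2^{3-j}$ and

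$$\sigma_j^2=\sum_kw_k^2\,\mathbf 1\{\sqrt{\kappa_k}|w_k|\le l_j\}.$$

Let $j^*$ be the first index with $\sigma_j^2\ge nl_j^2$. Set $\sigma=\sigma_{j^*}$ and

$$\omega_k=\sigma^{-1}w_k\mathbf 1\{\sqrt{\kappa_k}|w_k|\le l_{j^*}\}.$$

Then $\omega$ is a unit vector and $\kappa_k\omega_k^2\le1/n$. If no such index exists, set $j^*=\infty$, $\sigma=0$ and $\omega=0$.

For $j<j^*$, the set $I_j=\{k:l_j/2<\sqrt{\kappa_k}|w_k|\le l_j\}$ satisfies $\sum_{I_j}\kappa_k^{-1}\le4\sigma_j^2/l_j^2<4n$. Hence

$$\sum_{k\in I_j}|w_k\delta_k|\le l_j\sum_{k\in I_j}\kappa_k^{-3/4}\cdot\kappa_k^{1/4}|\delta_k|\le l_j(4n)^{3/4}\varepsilon\le3l_j.$$

Summing over $j$ gives $|w^{\sf T}\delta-\sigma\omega^{\sf T}\delta|\le48$. By (2) and (8), we may replace $w^{\sf T}\delta$ by $\sigma\omega^{\sf T}\delta$ in (10). Since $\sigma^2\le V$, this is (6) with $\xi=A+\sqrt{V-\sigma^2}\,Z'$, for a further independent standard normal $Z'$.

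*Step 6: the linear statistic.* Under $\tilde P$, the mean of $\omega^{\sf T}u$ is $\omega^{\sf T}\delta$. Its variance differs from one by at most

$$\sum_k\omega_k^2\sqrt{\kappa_k}\,|\delta_k|\le\varepsilon\Big\{\sum_k\omega_k^2(\kappa_k\omega_k^2)^{1/3}\Big\}^{3/4}\le\varepsilon n^{-1/4}=1/n.$$

Also $\tilde E|\nu_k-\tilde m_k|^3\le\tilde m_k\sqrt{1+3\tilde m_k}\le\tilde m_k\sqrt{6m_k\kappa_k}$. The Lyapunov ratio is thus at most $C\max_k\sqrt{\kappa_k}|\omega_k|\le Cn^{-1/2}$, and the Berry–Esseen theorem gives (7). ∎

For a divisible test $\phi=\varphi(S)$, put $\varphi_0(y)=E\varphi(\xi+\sigma y)$ and $F(\mu)=E\varphi_0(Z+\mu)$. The function $F$ is 1-Lipschitz, and (2) and (6) give

$$\big|\tilde E\phi-F(\omega^{\sf T}\delta)\big|\le C\varepsilon^{2/3}\qquad\text{on }\mathcal B(m,\varepsilon). \tag{11}$$

## 4. On the power of divisible tests

### 4.1. Domination by a weighted linear test

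**Proposition 2.** *Let $K$, $m$, $0<\alpha<1$ and $0<\varepsilon\le1$ be arbitrary. For every divisible test $\phi$ with $E\phi\le\alpha$, there is a weighted linear test $\phi^*$ with $E\phi^*\le\alpha$ such that*

$$\tilde E\phi^*\ge\tilde E\phi-C\varepsilon^{2/3}/\alpha\qquad\text{for all }\tilde m\in\mathcal B(m,\varepsilon).$$

*Proof.* If $\omega=0$, take $\phi^*\equiv\alpha$ and use (11). Otherwise, we first find an interval $I$ such that

$$P(Z+\mu\notin I)\ge F(\mu)\quad\text{for all }\mu,\text{ with equality at }\mu=0. \tag{12}$$

This is trivial if $F(0)\in\{0,1\}$. In the remaining case, slide an interval of normal probability $1-F(0)$ from the left half-line to the right half-line. By the Neyman–Pearson lemma, $E[Z;Z\notin I]$ moves continuously from the largest to the smallest value of $EZ\varphi_1(Z)$ over tests $\varphi_1$ of size $F(0)$. Stop where it equals $EZ\varphi_0(Z)$.

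If $I$ is a half-line, uniqueness in that lemma gives $\varphi_0=\mathbf 1_{I^c}$ almost everywhere. If $I$ is bounded, let $\ell$ be the affine function that agrees with $e^{\mu y}$ at its endpoints. By convexity,

$$\{\mathbf 1_{I^c}(y)-\varphi_0(y)\}\{e^{\mu y}-\ell(y)\}\ge0.$$

On integrating against the normal density, the term with $\ell$ vanishes, and (12) follows.

By (7), (11) and (12), the test $\mathbf 1\{\omega^{\sf T}u\notin I\}$ has power at least $\tilde E\phi-C\varepsilon^{2/3}$ and size $\alpha^*\le E\phi+C\varepsilon^{2/3}$. If $\alpha^*>\alpha$, multiply it by $\alpha/\alpha^*$. This costs at most $C\varepsilon^{2/3}/\alpha$ in power. ∎

Consider binned Poisson processes with $K,T\to\infty$ at any relative rate, and let $\bar\eta=o(\eta_*)$. Choose $\varepsilon\to0$ with $\varepsilon\eta_*/\max(\bar\eta,T^{-1/2})\to\infty$. By (4), a single sequence of weighted linear tests dominates asymptotically against all alternatives $(\eta,h)$ with $|\eta|\le\bar\eta$, uniformly over $h$ in bounded subsets of $L_\infty$. By (5), it also dominates against every converging contiguous alternative.

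If only $\eta=T^{-1/2}$ and $\|h\|_\infty\le1$ are considered, the loss can be made $O(\min(K,T)^{-1/6})$.

### 4.2. The exponent 2/3 cannot be improved

**Proposition 3.** *For $0<\alpha<1$ and $c>0$, there is $c'>0$ with the following property. For every $0<\varepsilon\le1$, there are arbitrarily large $K$ and, for $m_k\equiv c$, a divisible test $\phi$ of size $\alpha$ such that every weighted linear test $\phi^*$ of level $\alpha$ satisfies*

$$\sup_{\tilde m\in\mathcal B(m,\varepsilon)}\big(\tilde E\phi-\tilde E\phi^*\big)\ge c'\varepsilon^{2/3}.$$

*Proof.* The balls increase with $\varepsilon$, so it suffices to treat small $\varepsilon$. We choose integers $q$, $M\ge2$, $L$ and $N$, in that order. Terms $o(1)$ refer to $N\to\infty$ and are uniform in $\phi^*$.

*The test.* Divide the bins into a block $G_1$ of size $2L$ and a block $G_2$ of size $2N$. Put

$$S_1=\sum_{k\in G_1}\mathbf 1\{\nu_k\ge q\},\qquad S_2=N^{-2/3}\sum_{k\in G_2}(\nu_k-c),\qquad\zeta=\frac1{2M}.$$

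Let $j$ be the least integer with $P(S_1>j)<\alpha$. Under the null, $S_2\to0$ in probability. So the event $\mathcal R=\{S_1+S_2>j+\zeta\}$ has probability $P(S_1>j)+o(1)$, which is below $\alpha$ for large $N$.

Let $\phi$ reject on $\mathcal R$, and reject elsewhere with the probability that makes its size $\alpha$. Whenever $\tilde P(\mathcal R)\ge P(\mathcal R)$,

$$\tilde E\phi\ge\alpha+(1-\alpha)\{\tilde P(\mathcal R)-P(\mathcal R)\}. \tag{13}$$

*Perturbing a linear statistic.* Let $\phi^*$ be based on $W=\sum_ka_k\nu_k$. Split $G_i$ into halves $G_i^-$ and $G_i^+$ of size $l\in\{L,N\}$, with the smaller values of $|a_k|$ in $G_i^-$. Put $A_i=\min_{G_i^+}|a_k|$, and let $\bar a_i$ be the average of $a_k$ over $G_i^-$.

The means in $G_i^+$ will always equal $c$. If $A_i>0$, Rogozin's inequality then gives $Q(W,A_i)\le Cl^{-1/2}$, with $C$ depending only on $c$.

Now change each mean in $G_i^-$ from $c$ to $c+y/l\ge0$. The version of $W$ with the larger means is the other version plus an independent term, with mean $|y|\bar a_i$ and variance at most $|y|A_i^2$. Conditioning on that term and using (2), we obtain

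$$d(W_{\rm new},\,W_{\rm old}+y\bar a_i)\le C_0(1+\sqrt{|y|})\,l^{-1/2}, \tag{14}$$

with $C_0$ depending only on $c$. This is trivial if $A_i=0$. Enlarge $C_0$ so that, under the null, $d(W,W+x)\le C_0L^{-1/2}$ for all $|x|\le2A_1$.

For $|x|\le1/2$, *moving $S_2$ to $x$* will mean applying this change in $G_2^-$ with $y=xN^{2/3}$. Then $S_2\to x$ in probability. By (14), $W$ is shifted by $x\lambda$, where $\lambda=N^{2/3}\bar a_2$, up to a Kolmogorov error $O(N^{-1/6})$.

*Case 1: $\zeta|\lambda|\le A_1$.* Move $S_2$ to $2\zeta$. The shift of $W$ is at most $2A_1$ in absolute value, so

$$\tilde E\phi^*\le\alpha+2C_0L^{-1/2}+o(1).$$

On the other hand, $\tilde P(\mathcal R)-P(\mathcal R)=P(S_1=j)+o(1)$. Let $v=P(\nu_1\ge q)$. By the local limit theorem for the binomial law, $P(S_1=j)\ge c_\alpha(Lv)^{-1/2}$ for large $L$, where $c_\alpha>0$ depends only on $\alpha$. Fix $q$ so large that $(1-\alpha)c_\alpha v^{-1/2}\ge2C_0+2$. By (13), $\tilde E\phi-\tilde E\phi^*\ge L^{-1/2}$ for large $N$.

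*Case 2: $\zeta|\lambda|>A_1$.* Raise each mean in $G_1^-$ by $M/L$, and move $S_2$ to $x=-M\bar a_1/\lambda$. This is allowed because $|x|\le M\zeta=1/2$. The two shifts of $W$ cancel, so

$$\tilde E\phi^*\le\alpha+2C_0(1+\sqrt M)L^{-1/2}+o(1).$$

Since $1+x\ge1/2>\zeta$, we have $\tilde P(\mathcal R)\ge\tilde P(S_1>j)-o(1)$. The mean of $S_1$ has increased by $MP(\nu_1=q-1)+O(M^2/L)$, and its variance has changed by $O(M)$. The Berry–Esseen theorem gives, for large $L$,

$$\tilde P(S_1>j)-P(S_1>j)\ge(c_1M-C_2)L^{-1/2},$$

where $c_1>0$ and $C_2$ depend only on $\alpha$, $c$ and $q$. Fix $M$ so that $(1-\alpha)(c_1M-C_2)\ge2C_0(1+\sqrt M)+2$. Again $\tilde E\phi-\tilde E\phi^*\ge L^{-1/2}$ for large $N$.

In both cases $\sum_k\kappa_k\delta_k^4\le C(M^4L^{-3}+N^{-1/3})$, with $C$ depending on $c$. Take $L=\lceil C_3\varepsilon^{-4/3}\rceil$ for a large $C_3=C_3(\alpha,c)$, and then $N$ large. Both alternatives lie in $\mathcal B(m,\varepsilon)$, and $L^{-1/2}\ge c'\varepsilon^{2/3}$. ∎

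Thus the worst-case loss from using only weighted linear tests has exact order $\varepsilon^{2/3}$. In particular, it tends to zero if and only if $\varepsilon\to0$.

### 4.3. No divisible test is adequate for goodness-of-fit

Algeri and Khmaladze call a test *adequate* if its limiting power exceeds its level against every converging contiguous alternative. The next result rules this out without regularity conditions, and shows how far the failure extends.

**Proposition 4.** *For a binned Poisson process, let $\mathcal H\subset L_2(\Lambda)$ be an $(r+1)$-dimensional space of bounded functions. For any $r$ divisible tests and any $\bar\eta>0$, there is a unit vector $h\in\mathcal H$ with the following property. Against every alternative $(\eta,h)$ with $|\eta|\le\bar\eta$, the power of each test differs from its size by at most $C(\bar\eta/\eta_*)^{2/3}$. The constant may depend on $\mathcal H$, but not on the tests.*

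*Proof.* The unit sphere of $\mathcal H$ is bounded in $L_\infty$. By (4), we may apply (11) to each test with $\varepsilon=C\bar\eta/\eta_*$; the claim is trivial if this exceeds one. Each quantity $\omega^{\sf T}\delta$ is $\eta$ times a linear functional of $h$. Choose a unit vector annihilated by all $r$ functionals. ∎

Take $r=1$ and $\bar\eta=T^{-1/2}$, and let $K,T\to\infty$. Along a subsequence the unit vectors converge to some $h$. By (5), power minus size tends to zero along that subsequence against the fixed direction $h$. So no sequence of divisible tests is adequate, however its summands vary with $K$ and $T$. With $r$ tests, the power of their union in such a direction is asymptotically at most the sum of their sizes.

When $T/K$ is bounded below, the scale $\eta_*\asymp K^{1/4}T^{-1/2}$ is exact. If $\tilde m_k\le2m_k$ for all $k$, the divisible statistic $\sum_k\{(\nu_k-m_k)^2-\nu_k\}/m_k$ has mean $|\delta|^2$ and variance at most $8K+8|\delta|^2$. For shrinking bins and unit $h\in\mathcal H$, we have $|\delta|^2\sim T\eta^2$. By Chebyshev's inequality, its test has power tending to one when $\eta/\eta_*\to\infty$ and $|\eta|\,\|h\|_\infty\le1$.

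Hence the best detection rate of a single divisible test is $K^{1/4}T^{-1/2}$ even over a two-dimensional family of smooth alternatives. A test combining two linear statistics attains $T^{-1/2}$ there.

## 5. Divisible statistics with estimated parameters

Let the null means be $m_{\theta,k}$, with $\theta$ in an open subset of $\mathbb R^p$, and let $K\to\infty$. Let $D_\theta$ be the $K\times p$ matrix with rows $\dot m_{\theta,k}^{\sf T}/\sqrt{Km_{\theta,k}}$. Near the true $\theta$, and uniformly in $k$ and $K$, assume that:

- $m_{\theta,k}$ is bounded away from $0$ and $\infty$;
- its first two derivatives are bounded;
- $(D_\theta^{\sf T}D_\theta)^{-1}$ is bounded.

Constants in this section may depend on these bounds. Unless stated otherwise, $u$ and $\delta$ are computed at $m_\theta$.

Fix a sequence $1\le r_K=o(K^{1/4})$, and put $\mathcal N(\theta,R)=\mathcal B(m_\theta,Rr_KK^{-1/4})$. On this set $|\delta|\le Rr_K$. The choice $r_K=1$ gives contiguous alternatives, while $r_K\to\infty$ goes beyond them.

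For tests $\phi_K$ and an estimator $\check\theta$, consider the following conditions, required for every fixed $R$.

**(A1)** The power of $\phi_K$ differs from that of some divisible test by $o(1)$, uniformly on $\mathcal N(\theta,R)$.

**(A2)** $\limsup_K\sup_{|t|\le Rr_K}E_{\theta+t/\sqrt K}\,\phi_K\le\alpha$.

**(A3)** $\sqrt K(\check\theta-\theta)=(D_\theta^{\sf T}D_\theta)^{-1}D_\theta^{\sf T}u+o_P(1)$, uniformly on $\mathcal N(\theta,R)$.

The divisible test in (A1) may depend on the unknown $\theta$. The dominating test must not.

**Proposition 5.** *There are tests $\phi_K^*$, obtained by selecting a weighted linear test according to the value of $\check\theta$, with the following properties at every $\theta$ where the assumptions above and* (A1)–(A3) *hold.*

*(i) $\limsup_KE_{\theta+t/\sqrt K}\,\phi_K^*\le\alpha$ for every $t$.*

*(ii) $\liminf_K(\tilde E\phi_K^*-\tilde E\phi_K)\ge0$ for every $R$ and every sequence $\tilde m\in\mathcal N(\theta,R)$ with $D_\theta^{\sf T}\delta$ bounded.*

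The last restriction bounds the part of the departure that is tangent to the model. It is automatic when $r_K=1$.

*Proof.* Call a test *$R$-good at $\vartheta$* if its power is at least that of $\phi_K$ minus $1/R$ on $\mathcal N(\vartheta,R)$, and one of the following holds:

- it is the constant $\alpha$;
- it has size at most $\alpha+1/R$ at $\vartheta$ and has the form $\mathbf 1\{\omega^{\sf T}u\notin I\}$, where $I$ is an interval, $u$ is computed at $m_\vartheta$, $|\omega|=1$, $\max_k|\omega_k|\le1/R$ and $|D_\vartheta^{\sf T}\omega|\le1/R$.

For $\vartheta\in K^{-1/2}\mathbb Z^p$, let $\phi_\vartheta$ be an $R$-good test for the largest integer $1\le R\le K$ for which one exists. If there is none, let $\phi_\vartheta\equiv\alpha$. Define $\phi_K^*=\phi_{\bar\theta}$, where $\bar\theta$ is a lattice point nearest to $\check\theta$. This construction does not use $\theta$.

*Good tests exist.* Fix $R\ge1$ and a sequence $\vartheta=\theta+O(K^{-1/2})$. In this part of the proof, compute $\delta$ at $m_\vartheta$. Each of $\mathcal N(\vartheta,R)$ and $\mathcal N(\theta,R)$ lies in the other after multiplying the radius by a constant.

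For $|t|\le R^2r_K$, the null point $m_{\vartheta+t/\sqrt K}$ lies in $\mathcal N(\vartheta,CR^2)$, and it has $|\delta-D_\vartheta t|\le C|t|^2/\sqrt K\to0$. By (A1) and (11), with $\varepsilon=CR^2r_KK^{-1/4}\to0$,

$$\tilde E\phi_K=F(\omega^{\sf T}\delta)+o(1)\qquad\text{uniformly on }\mathcal N(\vartheta,CR^2).$$

There are three cases for large $K$.

- If $\omega=0$, the constant test is $R$-good by (A2).
- If $\omega\ne0$ and $|D_\vartheta^{\sf T}\omega|\le1/R$, the test given by (12) is $R$-good, by (7) and (A2).
- If $|D_\vartheta^{\sf T}\omega|>1/R$, then $\omega^{\sf T}D_\vartheta t$ covers $[-Rr_K,Rr_K]$ as $t$ ranges over $|t|\le R^2r_K$. By (A2) and the Lipschitz property, $F\le\alpha+o(1)$ on this interval. The interval contains every value of $\omega^{\sf T}\delta$ on $\mathcal N(\vartheta,R)$, so the constant test is $R$-good.

Consequently, along every such sequence, $\phi_\vartheta$ is $R_K$-good with $R_K\to\infty$.

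*The selection is harmless.* Take a sequence $\tilde m$ as in (ii). By (A3), $\sqrt K(\bar\theta-\theta)$ is tight. Outside an event of arbitrarily small probability, $\bar\theta$ is therefore one of a bounded number of lattice points $\vartheta=\theta+O(K^{-1/2})$.

Fix one of them for which $\phi_\vartheta$ is not constant. The statistic of $\phi_\vartheta$ and the vector $D_\theta^{\sf T}u$ are linear in the frequencies, with uniformly small coefficients. After centring, they are jointly asymptotically normal along subsequences, with non-singular limiting covariance. Since $\max_k|\tilde m_k/m_{\theta,k}-1|\to0$, their cross-covariance is $D_\vartheta^{\sf T}\omega+o(1)\to0$. Convergence to a continuous limit is uniform over rectangles, so (A3) gives

$$\tilde E[\phi_\vartheta;\,\bar\theta=\vartheta]=\tilde E\phi_\vartheta\;\tilde P(\bar\theta=\vartheta)+o(1).$$

This is also true when $\phi_\vartheta$ is constant. Since $\tilde E\phi_\vartheta\ge\tilde E\phi_K-1/R_K$, summing over $\vartheta$ proves (ii).

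Under $m_{\theta+t/\sqrt K}$, the statistic of a non-constant $\phi_\vartheta$ has mean $O(|D_\vartheta^{\sf T}\omega|)+o(1)\to0$. It is asymptotically standard normal, as it is under $m_\vartheta$. So $\phi_\vartheta$ rejects with probability at most $\alpha+o(1)$, and the same summation proves (i). ∎

It remains to check the conditions for the usual tests. For functions of $(k,z)$ that are centred under $m_\theta$, write

$$v_\theta(g)=K^{-1/2}\sum_kg(k,\nu_k),\qquad\langle g,g'\rangle=K^{-1}\sum_kE\,g(k,\nu_k)g'(k,\nu_k).$$

Let $\psi_\theta$ be the score, so that $v_\theta(\psi_\theta)=D_\theta^{\sf T}u$. Let $\hat\theta$ solve the estimating equations $v_{\hat\theta}(b_{\hat\theta})=0$, and put

$$\Pi g_\theta=g_\theta-\langle g_\theta,\psi_\theta^{\sf T}\rangle\langle b_\theta,\psi_\theta^{\sf T}\rangle^{-1}b_\theta.$$

Suppose that $g_\theta$ is standardized, so that $\|\Pi g_\theta\|\to1$. Let $\phi_K$ be the one-sided or two-sided level-$\alpha$ test that refers $v_{\hat\theta}(g_{\hat\theta})$ to the standard normal law. Let $\check\theta$ be the maximum likelihood estimator.

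**Proposition 6.** *Conditions* (A1)–(A3) *hold in each of the following cases.*

*(a) We have $r_K=1$. Under $m_\theta$, the expansion in* (A3) *holds, the pair $(v_\theta(\Pi g_\theta),v_\theta(\psi_\theta))$ is asymptotically normal, and*

$$v_{\hat\theta}(g_{\hat\theta})=v_\theta(\Pi g_\theta)+o_P(1). \tag{15}$$

*(b) We have any $1\le r_K=o(K^{1/4})$. Near $\theta$, the means have three bounded derivatives, and $g_\theta$, $b_\theta$ and their first two $\theta$-derivatives are bounded by $Ce^{Cz}$. The matrix $\langle b_\theta,\psi_\theta^{\sf T}\rangle^{-1}$ is bounded, and both estimators are consistent uniformly on each $\mathcal N(\theta,R)$.*

*Proof.* (a) On $\mathcal N(\theta,R)$, the likelihood ratio has null second moment $e^{|\delta|^2}\le e^{R^2}$. Events of vanishing null probability therefore have uniformly vanishing probability. This gives (A3). Applied to the event that $\phi_K$ and the test based on $v_\theta(\Pi g_\theta)$ disagree, it gives (A1). Condition (A2) follows from $\langle\Pi g_\theta,\psi_\theta\rangle=0$ and Le Cam's third lemma.

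(b) Let $f$ be $g_\theta$, $b_\theta$ or one of their first derivatives. By (1), $|\tilde Ef-Ef|\le C|\delta_k|$ in bin $k$. So the average $K^{-1}\sum_kf(k,\nu_k)$ differs from its null mean by $O_P(r_K/\sqrt K)$. The null means of the averaged derivatives are $-\langle g_\theta,\psi_\theta^{\sf T}\rangle$ and $-\langle b_\theta,\psi_\theta^{\sf T}\rangle$. The averaged second derivatives are $O_P(1)$, uniformly near $\theta$.

Taylor's formula and consistency now give $\hat\theta-\theta=O_P(r_K/\sqrt K)$. A second application gives

$$\sqrt K(\hat\theta-\theta)=\langle b_\theta,\psi_\theta^{\sf T}\rangle^{-1}v_\theta(b_\theta)+O_P(r_K^2/\sqrt K),$$

and (15) with a remainder of the same order. This remainder tends to zero, and the choice $b_\theta=\psi_\theta$ yields (A3).

By (1) and the Berry–Esseen theorem, $v_\theta(\Pi g_\theta)$ is uniformly asymptotically normal with unit variance. Its mean is $w^{\sf T}\delta+O(|\delta|^2/\sqrt K)$, where $w_k=K^{-1/2}Eu_k\Pi g_\theta(k,\nu_k)$. Together with (15), this gives (A1). Finally, $|w|$ is bounded and $D_\theta^{\sf T}w=\langle\Pi g_\theta,\psi_\theta\rangle=0$. The mean thus tends to zero at the null points in (A2), which proves (A2). ∎

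Representation (15) is the one assumed in Proposition 7 of Algeri and Khmaladze (2024). By (a) and (5), domination against all converging contiguous alternatives holds whichever estimating equations the original test uses. By (b), for smooth summands it extends to departures of size $o(K^{1/4}T^{-1/2})$ with bounded tangential part.

## 6. Summary of the main results and final remarks

Up to an error $O(\varepsilon^{2/3})$, the power of any divisible test depends on the alternative through one linear functional (Proposition 1). This gives domination by a weighted linear test in finite samples (Proposition 2), with an error of optimal order (Proposition 3). It also shows that no divisible test is adequate for goodness-of-fit, and determines the distance up to which such tests remain blind (Proposition 4). The domination carries over to estimated parameters (Propositions 5 and 6).

The dominating weights are covariances of the frequencies with truncated summands, with the largest ones removed. The truncation depends on $\varepsilon$, and we do not know whether one weighted linear test can attain the optimal order for all $\varepsilon$ simultaneously. With estimated parameters the result is asymptotic, and it requires a twice differentiable model. A finite-sample bound in that setting remains open.
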